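# Sharper Worst-Case Bounds for Reforming an Unfair Allocation with Equal-Size Bundles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ agents with additive utilities hold $s$ indivisible goods each. We study the worst-case number $f(n,s)$ of pairwise exchanges needed to reach envy-freeness up to one good (EF1). Yuen, Igarashi, Kamiyama, and Suksompong showed that $f(n,s)=s(n-1)/2$ when $n$ divides $s$, but their bounds are apart by a factor of about two when $1\ll s<n$. We prove that
$$f(n,s)\le s(n-1)/2+O\big(n\sqrt{\min\{s,n\}}\,\log^7 n\big)$$
for all $n$ and $s$. The second term is optimal up to the logarithmic factor when $s$ lies between a large constant and $n/2$. We also show that the leading coefficient $1/2$ fails for large $n$ when $5\le s\le\frac12\log_2 n$. For identical utilities, we determine the worst case up to an additive $n$, confirming a conjecture of the same authors.

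## 1 Introduction

When indivisible goods already have owners, making the allocation fair has a cost, since goods must change hands. Yuen, Igarashi, Kamiyama, and Suksompong [16] measured this cost by the number of *exchanges*, in each of which two agents trade one good for one good. Their target is *envy-freeness up to one good (EF1)*: any envy towards a bundle can be removed by disregarding one of its goods.

If each of $n$ agents holds $s$ goods and utilities are additive, an EF1 allocation is always reachable. Let $f(n,s)$ be the number of exchanges needed in the worst case, and let $r=s\bmod n$. Theorems 5.1 and 5.2 of [16] determine $f(n,s)$ when $n=2$, give $f(n,s)=s(n-1)/2$ when $r=0$, and otherwise give
$$-\frac{n-r}{2}\ \le\ f(n,s)-\frac{s(n-1)}2\ \le\ \frac{r(n-3)}2+1. \tag{1}$$
Tightening (1) is posed there as an open question.

The gap in (1) can be of order $n^2$. When there are more agents than goods per agent, it affects the leading term: the bounds become $n(s-1)/2$ and $s(n-2)+1$. Almost every good may have to move, so the issue is whether almost every exchange can put *two* goods in their final places. We show that this is possible once $s$ exceeds a polylogarithmic function of $n$, and that some such condition is necessary.

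### 1.1 Our Results

All results concern non-negative additive utilities and initial bundles of the same size $s$. Logarithms are to base $2$.

Our main result (Theorem 4.1) is that
$$f(n,s)\le \frac{s(n-1)}2+O\big(n\sqrt{\min\{s,n\}}\,\log^7n\big).$$
Hence $f(n,s)=(1+o(1))\,s(n-1)/2$ whenever $s/\log^{14}n\to\infty$. For general remainders, (1) gives this conclusion only when $s/n\to\infty$. The new bound improves on (1) whenever $r$ exceeds a large constant times $\sqrt{\min\{s,n\}}\log^7n$. Its main ingredient is developed in Section 3.

Theorem 4.3 gives the lower bound
$$f(n,s)\ge \frac{s(n-1)}2+cn\sqrt{\min\{r,n-r\}}-n$$
for an absolute constant $c>0$. Up to logarithmic factors, the excess of $f(n,s)$ over $s(n-1)/2$ is therefore $n\sqrt s$ when $s$ lies between a large constant and $n/2$. It is $n^{3/2}$ when $n$ is large and $n/4\le r\le 3n/4$. In these ranges, neither side of (1) has the correct order.

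For $s\le\frac12\log n$ and $n\to\infty$, we show that $(2/3-o(1))(s-1)n$ exchanges may be needed, even with binary utilities (Theorem 4.4).

Finally, Yuen et al. [16, Appendix A] conjectured that roughly $sn/4$ exchanges suffice for identical utilities. They treated two agents and identical binary utilities, as well as three agents under a weaker fairness notion when $3$ divides $s$. We prove that, for all $n$ and $s$, the worst case is within $n$ of $s\lfloor n^2/4\rfloor/n$ (Theorem 4.5).

### 1.2 Additional Related Work

Igarashi et al. [11] and Frank and Suksompong [8] studied exchange sequences whose intermediate allocations must remain EF1. Bredereck et al. [5] investigated the complexity of reaching fairness by reallocating few goods, and Konev et al. [12] bounded the number of goods that must move to restore EF1 after a utility changes. We are not aware of an earlier improvement of (1).

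Our proof uses bundle prices, in the manner of work on envy-freeness with subsidies [6, 9], although no money changes hands in the end. It also uses Haxell's matching theorem [10], which Asadpour et al. [2] applied to max-min allocation. The method of splitting sets into a small core and a well-spread remainder comes from the work of Alweiss et al. [1] on sunflowers.

## 2 Preliminaries

Let $N=[n]$ be the set of agents, where $n\ge2$, and let $M$ be a set of $ns$ goods. Agent $i$ has an additive utility function $u_i:2^M\to\mathbb R_{\ge0}$. An allocation $(A_1,\dots,A_n)$ is an ordered partition of $M$. It is *$s$-balanced* if every bundle has $s$ goods. Such an allocation is *EF1* if for all $i,j$ there is $g\in A_j$ with $u_i(A_i)\ge u_i(A_j\setminus\{g\})$.

The quantity $f(n,s)$ is the maximum, over all utilities and $s$-balanced initial allocations, of the least number of exchanges leading to an EF1 allocation. We write $f_{\rm bin}$ and $f_{\rm id}$ for the versions restricted to binary utilities ($u_i(g)\in\{0,1\}$) and to identical utilities.

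A *batch* is a tuple $(S_1,\dots,S_n)$ of disjoint bundles of equal size. It is *delivered* once each agent $i$ holds $S_i$. A missing good of $S_i$ can always be put in place by one exchange, in which agent $i$ gives up a good outside $S_i$. This disturbs no good that is already in place.

A batch is *$\delta$-priced* if there are $p_1,\dots,p_n\in[0,\delta]$ such that
$$u_i(S_i)-p_i\ \ge\ u_i(S_j)-p_j\qquad\text{for all }i,j\in N.$$
Prices add, so the bundle-wise union of disjoint $\delta$-priced and $\delta'$-priced batches is $(\delta+\delta')$-priced.

We pass from priced batches to EF1 using standard properties of round-robin picking. The choice of picking order below resembles the double round-robin method [3]. Let each agent $i$ in turn select a favorite unselected good $g_i$, and call all other goods *ordinary*. If $u_i(g_i)>0$, rescale $u_i$ so that $u_i(g_i)=1$. Every ordinary good now has utility in $[0,1]$ for every agent.

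**Lemma 2.1.** *If $(S_1,\dots,S_n)$ is a $1$-priced batch of ordinary goods, then some $s$-balanced EF1 allocation $(B_1,\dots,B_n)$ satisfies $S_i\cup\{g_i\}\subseteq B_i$ for all $i$.*

*Proof.* Divide the remaining ordinary goods by round-robin, with the agents in non-decreasing order of price. Let $R_i$ be the share of agent $i$, and put $B_i=\{g_i\}\cup S_i\cup R_i$.

If $i$ precedes $j$, then $u_i(R_j)\le u_i(R_i)$ and $u_i(S_j)\le u_i(S_i)+1$. If $j$ precedes $i$, then $u_i(R_j)\le u_i(R_i)+1$ and $u_i(S_j)\le u_i(S_i)$. In both cases, $u_i(B_j\setminus\{g_j\})\le u_i(S_i\cup R_i)+1$. The right-hand side equals $u_i(B_i)$ if $u_i(g_i)=1$. If instead $u_i(g_i)=0$, then $u_i(B_j\setminus\{g_j\})=0$. ∎

Besides the inequalities of Hoeffding and McDiarmid, we use three known results.

**Theorem 2.2** (Haxell [10]). *Let $(\mathcal Y_h)_{h\in H}$ be finitely many finite families of sets of size at most $d$. Suppose that for every nonempty $I\subseteq H$ and every set $Y$ with $|Y|\le2d|I|$, some member of $\bigcup_{h\in I}\mathcal Y_h$ is disjoint from $Y$. Then one can choose pairwise disjoint sets $y_h\in\mathcal Y_h$ for $h\in H$.*

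A random set $x$, or its distribution, is *$\sigma$-spread* if $\Pr[y\subseteq x]\le\sigma^{|y|}$ for every set $y$. The next statement is the case of spread distributions in Bell's version [4, Theorem 3] of the Park–Pham theorem [14].

**Theorem 2.3.** *Let $\mu$ be a $\sigma$-spread distribution on sets of size at most $k$, and let $0<\varepsilon<1$. Suppose that $W$ contains each element independently with probability at least $48\sigma\log(2k/\varepsilon)$. Then $W$ contains a set in the support of $\mu$ with probability at least $1-\varepsilon$.*

**Theorem 2.4** (Livshyts, Paouris, and Pivovarov [13]). *The orthogonal projection of a uniform point of a unit cube onto a $d$-dimensional subspace has density at most $2^{d/2}$.*

## 3 Batches with Small Prices

In this section we construct a large batch that has small prices and can be delivered at about half an exchange per good. Given disjoint sets $X_1,\dots,X_k$ of goods, called *blocks*, and $J\subseteq[k]$, a *$J$-transversal* is a set consisting of one good from each $X_w$ with $w\in J$.

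**Lemma 3.1.** *There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$ and $k\ge1$ be integers, let $0<\delta\le1$, and suppose that $\max\{n,k,1/\delta\}\le2^{L/10}$. Put*
$$b=512L^2,\qquad \Delta=9L^{3/2}\sqrt k/\delta .$$
*Let $X_1,\dots,X_k$ be blocks of $bn$ goods each, with every good having utility in $[0,1]$ for every agent. Then there are $J\subseteq[k]$ with $|J|\ge k-\Delta$ and a $\delta$-priced batch of $J$-transversals.*

*If every agent holds exactly $b$ goods of each block, these can be chosen so that the batch is delivered by at most $n|J|/2+n\Delta$ exchanges within the blocks.*

The first assertion does not depend on who holds the goods, so it suffices to prove the second. Throughout this section, let
$$Q=bn,\qquad \eta=\delta/L,\qquad \rho=\sqrt{kL},\qquad K=2^{L/2}.$$
Then $\Delta=9\rho/\eta$. If $L_0$ is large enough, we have
$$Kne^{-2L}\le1,\qquad 3n\rho\le K/8,\qquad n2^{-L}\le1/8,\qquad K2^{-L}<\eta/4. \tag{2}$$

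The proof has three steps. We first give each agent a utility ceiling that many transversals nearly attain. We then find a large family of transversals for each agent, such that any choice from these families admits small prices. Finally, we choose members close to the outcome of random pairwise exchanges.

### 3.1 Choosing the Ceilings

A *configuration* consists of a set $J\subseteq[k]$, nonempty sets $Z_w\subseteq X_w$ for $w\in J$, and *ceilings* $t\in\mathbb R^n$. Let $\pi$ be the uniform distribution on the transversals in $\prod_{w\in J}Z_w$. Call such a transversal $x$ *feasible* if $u_j(x)\le t_j$ for all $j\in N$, and let
$$F_i=\{x: x\text{ is feasible and }u_i(x)>t_i-\eta\}.$$
The *deficit* of the configuration is
$$D=(k-|J|)\frac Q2+\sum_{w\in J}(Q-|Z_w|).$$

**Lemma 3.2.** *Some configuration satisfies the following.*

*(a) $D\le3\rho Q/\eta$, and $|Z_w|\ge Q/2$ for every $w\in J$.*

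*(b) For every nonempty $I\subseteq N$ and every set $Y$ of at most $64L^2|I|$ goods, some $i\in I$ satisfies $\pi(\{x\in F_i:x\cap Y=\varnothing\})\ge2^{-L}$.*

*Proof.* Define the *loss* $\psi_t(x)$ to be $\sum_i(t_i-u_i(x))$ if $x$ is feasible and $K$ otherwise. It is non-negative and depends only on the differences $t_i-u_i(x)$. The *cost* of a configuration is
$$\mathbb E_{x\sim\pi}[\psi_t(x)]+\frac\eta b D .$$

Consider the configuration with $J=[k]$, $Z_w=X_w$, and $t_i=\mathbb E[u_i(x)]+\rho$. By Hoeffding's inequality, $x$ is infeasible with probability at most $ne^{-2L}$. Each $u_i(x)$ has variance at most $k$, so the cost is at most $n(\rho+\sqrt k)+Kne^{-2L}\le3n\rho$.

A configuration of minimum cost exists. Indeed, any configuration of cost less than $K$ has a feasible transversal. Lowering each $t_i$ to the largest value of $u_i(x)$ that is at most $t_i$ does not increase the cost, so only finitely many configurations need to be considered.

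Fix a minimizer. Its cost is at most $3n\rho$, so $D\le3\rho Q/\eta$. Moreover, $x\sim\pi$ is infeasible with probability at most $3n\rho/K\le1/8$.

Suppose that $|Z_w|<Q/2$. Choose $g\in Z_w$ minimizing $\mathbb E[\psi_t(x)\mid g\in x]$, remove $w$ from $J$, and subtract $u_i(g)$ from each $t_i$. The expected loss does not increase, while the deficit changes by $|Z_w|-Q/2<0$. This contradiction proves (a).

Now suppose that (b) fails for $I$ and $Y$. Note that $|Y|\le b|I|/8\le Q/8$. Draw $x\sim\pi$ and put $y=x\cap Y$. Let $t^y=t-\eta\mathbf 1_I$ if $y=\varnothing$, and $t^y=t$ otherwise. Form a new configuration, depending only on $y$, as follows:

- remove from $J$ the indices of the blocks meeting $y$;
- replace every other $Z_w$ by $Z_w\setminus Y$, which is nonempty;
- use the ceilings $t^y_i-u_i(y)$.

Given $y$, the set $x\setminus y$ is a uniform transversal of the new configuration. The new expected loss, averaged over $y$, is therefore $\mathbb E[\psi_{t^y}(x)]$.

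By (a), $x$ meets $Y$ with probability at most $2|Y|/Q\le1/4$. Hence, with probability at least $1-1/4-1/8-n2^{-L}\ge1/2$, the transversal $x$ avoids $Y$, is feasible, and lies in no $F_i$ with $i\in I$. In that event it remains feasible, and its loss falls by $\eta|I|$. The loss can rise only if $x$ avoids $Y$ and lies in some $F_i$ with $i\in I$. This has probability less than $2^{-L}|I|$, and the rise is at most $K$.

If a block $w$ is retained, its contribution to the deficit rises by $|Y\cap Z_w|$. It is removed with probability $|Y\cap Z_w|/|Z_w|$, and its contribution then rises by at most $|Z_w|$. Thus the expected rise in the deficit is at most $2|Y|\le b|I|/4$.

Altogether, the expected change in cost is at most
$$-\frac{\eta|I|}2+K2^{-L}|I|+\frac{\eta|I|}4<0,$$
by (2). This contradicts minimality. ∎

### 3.2 Cores and Prices

Fix the configuration from Lemma 3.2. A *cluster of level $j$* consists of a set $y$ of at most $jL$ goods, called its *core*, and a distribution $\mu$ on the transversals in $\prod_{w\in J}Z_w$ that contain $y$. We require that

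- $x\setminus y$ is $(2^{j+1}/Q)$-spread when $x\sim\mu$; and
- $\mu(x)\le2^{jL}\pi_y(x)$ for all $x$, where $\pi_y$ is $\pi$ conditioned on containing $y$.

Since $|Z_w|\ge Q/2$, the pair $(\varnothing,\pi)$ is a cluster of level $0$.

**Lemma 3.3.** *If $(y,\mu)$ is a cluster of level $j$ and $\mu(G)\ge2^{-L}$, then some cluster of level $j+1$ is supported in $G$.*

*Proof.* Let $\sigma=2^{j+2}/Q$ and $G_v=\{x\in G:v\subseteq x\}$. Among the sets $v$ disjoint from $y$, choose one maximizing $\sigma^{-|v|}\mu(G_v)$. Comparing with $v=\varnothing$ gives
$$2^{-L}\le\sigma^{-|v|}\mu(G_v)\le2^{-|v|},$$
so $|v|\le L$. Let $\mu'$ be $\mu$ conditioned on $G_v$. By maximality, $x\setminus(y\cup v)$ is $\sigma$-spread under $\mu'$. For $x$ in the support of $\mu'$,
$$\mu'(x)\le2^L\sigma^{-|v|}\,2^{jL}\,(2/Q)^{|v|}\,\pi_{y\cup v}(x)\le2^{(j+1)L}\pi_{y\cup v}(x).$$
Hence $(y\cup v,\mu')$ is the required cluster. ∎

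Next, we obtain prices from a fractional assignment problem. Each agent supplies twice her own demand in transversals close to her ceiling, and this surplus keeps the prices small. A doubling argument for assignment prices also appears in the work of Wu [15].

**Lemma 3.4.** *There are clusters $(y_i,\mu_i)$ of level $2$, one for each $i\in N$, with pairwise disjoint cores and the following property. Any pairwise disjoint sets $S_i\in\operatorname{supp}\mu_i$ form a $\delta$-priced batch.*

*Proof.* Let $R=32L$ and $H=N\times[R]$, viewed as $R$ copies of each agent. For a copy $h$ of agent $i$, let $\mathcal Y_h$ be the family of cores of level-$1$ clusters supported in $F_i$.

A set $I\subseteq H$ involves at least $|I|/R$ agents. If $I$ is nonempty and $|Y|\le2L|I|$, then Lemmas 3.2(b) and 3.3 give a member of $\bigcup_{h\in I}\mathcal Y_h$ that avoids $Y$. By Theorem 2.2, there are level-$1$ clusters with disjoint cores and distributions $(\lambda_h)_{h\in H}$, where $\lambda_h$ is supported in $F_i$ whenever $h$ is a copy of $i$.

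Consider variables $m(i,h,x)\ge0$, where $i\in N$, $h\in H$, and $x\in\operatorname{supp}\lambda_h$. Maximize $\sum m(i,h,x)(u_i(x)-t_i)$ subject to
$$\sum_{h,x}m(i,h,x)=1\quad\text{for each }i,\qquad \sum_i m(i,h,x)\le\frac2R\lambda_h(x)\quad\text{for each }(h,x).$$
The program is feasible because the total capacity is $2n$. Fix an optimal solution. Linear programming duality gives numbers $d_i$ and $p(h,x)\ge0$ such that
$$u_i(x)-p(h,x)\le t_i-d_i\quad\text{for all }i,h,x,\quad\text{with equality if }m(i,h,x)>0. \tag{3}$$
Moreover, the capacity of $(h,x)$ is exhausted whenever $p(h,x)>0$.

All transversals here are feasible, so $m(i,h,x)>0$ implies $p(h,x)\le d_i$. If $h$ is a copy of $i$, then $x\in F_i$, and (3) gives $p(h,x)>d_i-\eta$.

Let $I_j=\{i:d_i>j\eta\}$. For $j\ge1$, the pairs $(h,x)$ belonging to copies of agents in $I_j$ have price above $(j-1)\eta\ge0$. Their total capacity $2|I_j|$ is therefore exhausted, and only agents in $I_{j-1}$ use it. Hence $|I_{j-1}|\ge2|I_j|$. Since $n<2^L$, the set $I_L$ is empty, and so
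$$p(h,x)\le L\eta=\delta\qquad\text{whenever }m(i,h,x)>0. \tag{4}$$

Let $G_i$ be the set of transversals $x$ with $m(i,h,x)>0$ for some $h$. By (3) and (4), any disjoint choice of $S_i\in G_i$ is $\delta$-priced. It remains to find level-$2$ clusters supported in the sets $G_i$ and having disjoint cores.

Each good lies in at most one of the chosen level-$1$ cores. The total $m$-mass of transversals containing it is therefore at most
$$\frac2R\Big(1+nR\cdot\frac4Q\Big)=\frac2R+\frac8b\le\frac1{8L}.$$
Let $I\subseteq N$ be nonempty and let $|Y|\le4L|I|$. Transversals meeting $Y$ carry mass at most $|I|/2$. Thus some $i\in I$ places mass at least $1/2$ on transversals avoiding $Y$, and at least $1/(2nR)$ of this mass comes from a single $h$. The capacity constraints give
$$\lambda_h(\{x\in G_i:x\cap Y=\varnothing\})\ge\frac1{4n}\ge2^{-L}.$$
By Lemma 3.3, $G_i$ supports a level-$2$ cluster whose core avoids $Y$. Applying Theorem 2.2 with $d=2L$ completes the proof. ∎

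### 3.3 Delivering the Batch

Pairwise exchanges create strong dependencies between the agents' bundles. Lemma 3.4 allows us to work with one agent at a time, so that only her own distribution matters.

*Proof of Lemma 3.1.* By Lemma 3.2(a), we have $k-|J|\le6\rho/\eta\le\Delta$.

Take the clusters from Lemma 3.4. Their cores contain at most $2Ln$ goods in total. For $x\sim\mu_i$, the set $x\setminus y_i$ meets a core with probability at most $2Ln\cdot8/Q\le1/2$. Let $\nu_i$ be the distribution of $x\setminus y_i$ conditioned on meeting no core, and call the sets in its support the *petals* of agent $i$. Then $\nu_i$ is $(16/Q)$-spread and
$$\nu_i\le2^{2L+1}\pi^{i}, \tag{5}$$
where $J_i\subseteq J$ indexes the blocks missed by $y_i$, and $\pi^i$ is uniform on $\prod_{w\in J_i}Z_w$.

**Petals near a random target.** For $z\in\prod_{w\in J}X_w$, let $e(z)=|\{w:z_w\notin Z_w\}|$. Call a petal $x$ of agent $i$ *suitable for $z$* if she has a petal $x^*\subseteq x\cup z$ with $|x^*\setminus z|\le3\rho+e(z)$. We claim that, for $x\sim\nu_i$ and an independent uniform $z$,
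$$\Pr[x\text{ is not suitable for }z]\le2^{-L}. \tag{6}$$

To see this, first draw $x$ from $\pi^i$ instead. For $w\in J_i$, let $z'_w=z_w$ if $z_w\in Z_w$, and $z'_w=x_w$ otherwise. The pairs $(x_w,z'_w)$ are independent, and the distribution of each is invariant under interchanging its entries. Condition on the sets $\{x_w,z'_w\}$. Each of $x$ and $z'$ is then uniform on the cube $\prod_w\{x_w,z'_w\}$, which has dimension at most $k$.

Let $P$ be the set of petals in this cube. If $x$ is an unsuitable petal, then $x\in P$ and the Hamming distance from $z'$ to $P$ exceeds $3\rho$. For nonempty $P$, apply McDiarmid's inequality to the distance from $P$. If its mean is at least $3\rho/2$, then $\Pr[x\in P]\le e^{-9\rho^2/(2k)}=e^{-9L/2}$. Otherwise, the same bound holds for the probability that $z'$ has distance greater than $3\rho$. By (5), the probability in (6) is at most $2^{2L+1}e^{-9L/2}\le2^{-L}$.

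**Random exchanges.** A *cell* is the set of $b$ goods that one agent holds in one block $X_w$ with $w\in J$. Make the following random choices, using independent randomness.

- Mark each good with probability $1/2$, and give it a uniform color in $N$.
- In each cell, choose a uniform unmarked good as its *offer*. If the whole cell is marked, choose a uniform good of the cell.
- For each $w\in J$, choose a uniform residue $c_w$ modulo $n$, and pair each agent $i$ with agent $c_w-i\pmod n$. An agent may be paired with herself.

The *target* $z^i$ of agent $i$ consists of the offers of her partners, one in each block. It is uniform on $\prod_{w\in J}X_w$. All targets can be delivered with at most $n|J|/2$ exchanges, by letting partners trade their offers.

Let $W_i$ consist of $z^i$ and all goods of color $i$ that are not offers. The sets $W_i$ are pairwise disjoint.

Fix $i$. By (6) and Markov's inequality, except with probability $2^{1-L}$, the petals suitable for $z^i$ have $\nu_i$-measure at least $1/2$. In that case they support a $(32/Q)$-spread distribution.

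Condition on the residues, and on the marks and offers in the cells supplying $z^i$. This determines $z^i$. Let $W_i^*$ consist of the goods of color $i$ that are marked or lie in one of these cells. Under the conditioning, goods belong to $W_i^*$ independently, each with probability at least
$$\frac1{2n}\ge48\cdot\frac{32}Q\log(2k\cdot2^L).$$
By Theorem 2.3, $W_i^*$ contains a suitable petal except with a further probability $2^{-L}$. If no cell is wholly marked, then $W_i^*\subseteq W_i$.

Finally, $\mathbb E[e(z^i)]\le D/Q\le3\rho/\eta$. By Hoeffding's inequality, $e(z^i)\le3\rho/\eta+\rho$ except with probability $e^{-2L}$. Summing over agents and cells, the total failure probability is at most
$$n(3\cdot2^{-L}+e^{-2L})+nk2^{-b}<1.$$

Fix an outcome with no failure. Each agent $i$ then has a petal $x_i^*\subseteq W_i$ with $|x_i^*\setminus z^i|\le4\rho+3\rho/\eta$. The sets $S_i=y_i\cup x_i^*$ are disjoint $J$-transversals, so they form a $\delta$-priced batch by Lemma 3.4. After the targets are delivered, each agent lacks at most $2L+4\rho+3\rho/\eta\le\Delta$ goods of her set. Each of these takes one further exchange within its block. ∎

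## 4 Worst-Case Bounds

### 4.1 General Utilities

For the upper bound, we apply Lemma 3.1 in two phases. The first is needed only when $s$ is much larger than $n$. It follows the idea in [16] of dividing every initial bundle evenly among all agents. The second phase uses the cheap delivery provided by the lemma.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $s\ge1$,*
$$f(n,s)\le\frac{s(n-1)}2+Cn\sqrt{\min\{s,n\}}\,\log^7n .$$

*Proof.* The results of [16] give $f(n,s)\le s(n-1)/2+n^2$, so we may assume that $n$ is sufficiently large. Select $g_1,\dots,g_n$ and rescale as in Section 2, and deliver these goods using at most $n$ exchanges. Let $E_j$ be the set of $s-1$ ordinary goods that agent $j$ now holds. Put
$$L_*=\lceil30\log n\rceil,\qquad b_*=512L_*^2,\qquad q=\max\{0,\lfloor(s-1)/n\rfloor-b_*\}.$$

**Phase 1.** We select disjoint batches and postpone their delivery. We maintain integers $a_j\ge0$, initially equal to $q$, such that the selected batches give every agent exactly $q-a_j$ goods of $E_j$. Let $a=\sum_ja_j$. While $a>\sqrt n$, set
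$$L=\lceil10\log\max\{a,n^3\}\rceil,\qquad b=512L^2,\qquad k=\lceil a/(2b)\rceil,\qquad\delta=a^{-1/3}.$$

At least $(a_j+b_*)n$ goods of $E_j$ are unselected. From these goods we can form $k$ blocks of size $bn$, each inside a single $E_j$, with at most $a_j$ blocks inside $E_j$:

- If $a\le n^3$, then $b=b_*$, so $E_j$ has room for $\lceil a_j/b\rceil$ blocks. These numbers sum to at least $a/b$.
- If $a>n^3$, then $E_j$ has room for $\lfloor a_j/b\rfloor$ blocks. These numbers sum to at least $a/b-n\ge a/(2b)$.

Select a batch by the first assertion of Lemma 3.1, and decrease $a_j$ by one for each block inside $E_j$ that the batch uses.

Since $a>\sqrt n$, we have $L=O(\log a)$ and $\Delta/k=O(a^{-1/6}\log^{5/2}a)\le1/2$. Each batch thus decreases $a$ by at least $a/(4b)$. Consequently, $O(v^2)$ batches are selected while $2^v<a\le2^{v+1}$. The values of $\delta$ sum to at most
$$\sum_{v\ge\frac12\log n-1}O(v^22^{-v/3})\le\frac12 .$$

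From now on, $a_j$ and $a$ denote their final values. Since $a=0$ unless $s>n$, we have $a\le\sqrt{\min\{s,n\}}$.

To deliver the selected batches, each pair $\{i,j\}$ first makes $\min\{q-a_i,q-a_j\}$ exchanges of goods that they owe each other. Afterwards, at most $\sum_{i<j}|a_i-a_j|\le na$ selected goods are out of place. This phase therefore takes at most $qn(n-1)/2+na$ exchanges.

Call an ordinary good *free* if it is in no selected batch. Each agent now holds
$$\ell_0=s-1-qn+a\le\min\{s,(b_*+2)n\}\le n^2$$
free goods.

**Phase 2.** Set $L=L_*$, $b=b_*$, and $\delta=1/(2bL)$. Let $\ell$ be the current number of free goods per agent, and let $C_1$ be a large constant. While $\ell\ge C_1L^{11}$, form $k=\lfloor\ell/b\rfloor$ blocks, each containing $b$ free goods of every agent. Select and deliver a batch using Lemma 3.1.

Here $\Delta=18bL^{5/2}\sqrt k$, which is at most $k/2$ if $C_1$ is large enough. Each batch decreases $\ell$ by $|J|\ge\ell/(4b)$, so $\ell\le\ell_0e^{-v/(4b)}$ after $v$ batches. Since $\ell_0\le n^2$, there are at most $bL$ batches, and their values of $\delta$ sum to at most $1/2$. Their values of $\Delta$ sum to at most
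$$18bL^{5/2}\sqrt{\ell_0/b}\,\sum_{v\ge0}e^{-v/(8b)}=O\big(L^{11/2}\sqrt{\ell_0}\big).$$
This phase takes at most $n\ell_0/2+O(nL^{11/2}\sqrt{\ell_0})$ exchanges.

**Completion.** The union of all batches is $1$-priced, so Lemma 2.1 extends it to an EF1 allocation. Only the free goods can be out of place, and their number is at most $n\min\{\ell_0,C_1L^{11}\}=O(nL^{11/2}\sqrt{\ell_0})$.

Since $qn+\ell_0\le s+a$, the total number of exchanges is at most
$$\frac{s(n-1)}2+O\big(n+na+\ell_0+nL_*^{11/2}\sqrt{\ell_0}\big).$$
We have $\ell_0\le n\sqrt{\ell_0}$ and $\ell_0=O(L_*^2\min\{s,n\})$, and the theorem follows. ∎

We turn to lower bounds. In the construction of [16], each agent values exactly the goods that she does not initially hold. We perturb this construction so that the two directions of a trade have different values.

Call an $n\times n$ matrix $U$ *admissible* if $U_{ii}=0$ for all $i$, and $U_{ij}\in[1,2]$ and $U_{ij}+U_{ji}=3$ for all $i\ne j$.

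**Lemma 4.2.** *If $U$ is admissible, then reaching $(B_1,\dots,B_n)$ from $(A_1,\dots,A_n)$ takes at least $\frac13\sum_{i,o}U_{io}|B_i\cap A_o|$ exchanges.*

*Proof.* The sum is zero at the initial allocation. Moving a good of $A_o$ from agent $i$ to agent $j$ changes it by $U_{jo}-U_{io}$. This equals $U_{ji}$ if $o=i$, and is at most $1\le U_{ji}$ otherwise. One exchange thus increases the sum by at most $U_{ji}+U_{ij}=3$. ∎

If $n$ does not divide $s$, no bundle can draw equally from all initial bundles. A random admissible matrix makes every such imbalance visible to the agents.

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $s\ge1$, with $r=s\bmod n$,*
$$f(n,s)\ge\frac{s(n-1)}2+cn\sqrt{\min\{r,n-r\}}-n .$$

*Proof.* The case $r=0$ follows from [16], so assume $r>0$. Let $\sigma=\sqrt{r(n-r)/n}$, and let $\Lambda$ be the set of vectors in $\mathbb Z^n-(s/n)\mathbf 1$ whose coordinates sum to zero. The norm on $\Lambda$ is minimized when the coordinates differ by at most one, so $\|x\|_2\ge\sigma$ for all $x\in\Lambda$.

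We first show that, for an absolute constant $\gamma\in(0,1]$, some admissible $U$ satisfies
$$\|Ux\|_1\ge\gamma n\sigma\qquad\text{for all }x\in\Lambda. \tag{7}$$
Let $T$ be a skew-symmetric matrix whose entries above the diagonal are independent and uniform in $[-1/2,1/2]$. Put $U_{ii}=0$ and $U_{ij}=3/2+T_{ij}$ for $i\ne j$. For $x\in\Lambda$ we have $Ux=Tx-\frac32x$ and $Tx\perp x$. Hence $\|Ux\|_1\ge\|x\|_2$, and only vectors with $\|x\|_2\le n\sigma$ can violate (7).

Fix such an $x$. We have $Tx=\sum_{i<j}T_{ij}(x_je_i-x_ie_j)$, and
$$\sum_{i<j}(x_je_i-x_ie_j)(x_je_i-x_ie_j)^{\top}=\|x\|_2^2\,\mathrm{Id}-xx^{\top}.$$
Thus $Tx/\|x\|_2$ is, up to an isometry, an orthogonal projection of a uniform point of a unit cube onto an $(n-1)$-dimensional subspace. By Theorem 2.4, $Tx$ has density at most $(\sqrt2/\|x\|_2)^{n-1}$ on $x^\perp$.

A hyperplane section of an $\ell_1$-ball of radius $\gamma n\sigma$ has volume at most $\sqrt n\,(2\gamma n\sigma)^{n-1}/(n-1)!$. This follows by projecting along a coordinate in which the unit normal has absolute value at least $1/\sqrt n$. Therefore $x$ violates (7) with probability at most $(C_2\gamma\sigma/\|x\|_2)^{n-1}$, where $C_2,C_3,C_4$ denote absolute constants.

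At most $(C_3(1+\theta/\sqrt n))^{n-1}$ vectors of $\Lambda$ have norm at most $\theta$. Indeed, the unit cubes centered at their first $n-1$ coordinates have disjoint interiors and lie in a ball of radius $\theta+\sqrt n$.

For $\theta\ge\sigma$, the probability of a violation with $\theta/2\le\|x\|_2\le\theta$ is thus at most
$$\Big(2C_2C_3\gamma\Big(\frac\sigma\theta+\frac\sigma{\sqrt n}\Big)\Big)^{n-1}\le(C_4\gamma)^{n-1}.$$
At most $\lceil\log n\rceil\le2^{n-1}$ such ranges cover $[\sigma,n\sigma]$. For small enough $\gamma$, a union bound proves (7).

Now let $(A_1,\dots,A_n)$ be $s$-balanced, and set $u_i(g)=U_{io}$ for $g\in A_o$. Let $(B_1,\dots,B_n)$ be an $s$-balanced EF1 allocation. Define $x^j\in\Lambda$ by $x^j_o=|B_j\cap A_o|-s/n$. Then $(Ux^j)_i=u_i(B_j)-u_i(M)/n$, and these numbers sum to zero over $j$. No good is worth more than $2$, so
$$u_i(B_i)\ge\max_ju_i(B_j)-2\ge\frac{u_i(M)}n+\frac1{2n}\sum_j|(Ux^j)_i|-2 .$$
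Summing over $i$ and using (7) gives
$$\sum_iu_i(B_i)\ge\frac{3s(n-1)}2+\frac{\gamma n\sigma}2-2n .$$
The theorem follows from Lemma 4.2 and $\sigma^2\ge\min\{r,n-r\}/2$. ∎

### 4.2 Binary Utilities

When bundles are very small, we can arrange that almost every agent values all the goods in some bundle, however the goods are allocated. The construction adapts Erdős's argument on domination in random tournaments [7].

**Theorem 4.4.** *As $n\to\infty$, uniformly for $1\le s\le\frac12\log n$,*
$$f(n,s)\ge f_{\rm bin}(n,s)\ge\big(2/3-o(1)\big)(s-1)n .$$

*Proof.* Take a uniformly random tournament on $N$. Say that an agent *dominates* a set if she beats all its members.

Let $k=\lceil n^{3/4}\rceil$, and fix $k$ disjoint nonempty sets of at most $s$ agents each. Agents outside these sets independently fail to dominate any of them, each with probability at most $(1-2^{-s})^k\le e^{-n^{1/4}}$. The probability that at least $n^{4/5}$ of them fail is at most $2^ne^{-n^{21/20}}$. There are at most $n^{sk}=e^{o(n)}$ choices of the sets. For large $n$, we can therefore fix a tournament such that, for every choice, all but at most $n^{4/5}+sk=o(n)$ agents dominate one of the sets.

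Let $(A_1,\dots,A_n)$ be $s$-balanced. For $g\in A_o$, let $u_i(g)=1$ if $i$ beats $o$, and $u_i(g)=0$ otherwise. Consider an $s$-balanced EF1 allocation $(B_1,\dots,B_n)$, and let $O_j$ be the set of initial owners of the goods in $B_j$.

Each $O_j$ has at most $s$ members, and each agent lies in at most $s$ of these sets. Greedily, we can choose at least $n/s^2\ge k$ pairwise disjoint ones. Hence all but $o(n)$ agents value some bundle at $s$. By EF1, each of these agents holds at least $s-1$ goods that she values.

Apply Lemma 4.2 with $U_{io}=2$ and $U_{oi}=1$ whenever $i$ beats $o$. It shows that at least $\frac23(s-1)(n-o(n))$ exchanges are needed. ∎

For $s\ge5$ we have $\frac23(s-1)\ge\frac8{15}s$. In the range $5\le s\le\frac12\log n$, the worst case for large $n$ thus exceeds $sn/2$ by a constant factor.

### 4.3 Identical Utilities

We use a variant of the greedy algorithm in [16, Appendix A], in which the agent giving up a valuable good is selected by her utility *without* her best good. As in that analysis, the participating agents split into givers and receivers. The new ingredient is a way of charging each exchange to its two participants.

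**Theorem 4.5.** *For all $n\ge2$ and $s\ge1$,*
$$\frac sn\Big\lfloor\frac{n^2}4\Big\rfloor-n\ \le\ f_{\rm id}(n,s)\ \le\ \frac sn\Big\lfloor\frac{n^2}4\Big\rfloor+n-1 .$$

*Proof.* The lower bound follows from [16, Theorem 5.3]. For the upper bound, let $u$ be the common utility function, and write $u^-(A)=u(A)-\max_{g\in A}u(g)$. An allocation is EF1 exactly when $\max_iu^-(A_i)\le\min_ju(A_j)$.

While this fails, choose a *giver* $i$ maximizing $u^-(A_i)$ and a *receiver* $j$ minimizing $u(A_j)$. Exchange a best good $g$ of $A_i$ for a worst good $h$ of $A_j$. Since the bundles have equal size, $u(g)>u(h)$. The new bundles satisfy
$$u(A_i')\ge u^-(A_i)\ge u^-(A_i'),\qquad u(A_j')>u(A_j)\ge u^-(A_j'). \tag{8}$$
Thus the minimum of $u$ never decreases, and the maximum of $u^-$ never increases. Both new utilities exceed $u(A_j)$ and their sum is unchanged, so the sum of squared utilities strictly decreases. Hence the process terminates.

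Suppose that at least one exchange is made. Choose $\tau$ strictly between the minimum of $u$ and the maximum of $u^-$ just before the last exchange. Before every exchange, the giver has $u^->\tau$ and the receiver has $u<\tau$. By (8), a giver has $u>\tau$ from then on, and a receiver has $u^-<\tau$ from then on. No agent therefore plays both roles. Let $n_1$ and $n_2$ be the numbers of givers and receivers.

For an exchange $e$ of goods $g$ and $h$ as above, put
$$\alpha_e=u(g)-\tau/s>0,\qquad\beta_e=\tau/s-u(h)>0,\qquad\lambda_e=\frac{\alpha_e}{\alpha_e+\beta_e}.$$
Givers give up only goods worth more than $\tau/s$ and obtain only goods worth less. The reverse holds for receivers. In particular, no good moves twice.

Consider a giver, and let $E$ be the set of her exchanges. Each original good that she retains is worth at most $\tau/s+\min_{e\in E}\alpha_e$. Her final utility exceeds $\tau$, so
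$$\sum_{e\in E}\beta_e\le(s-|E|)\min_{e\in E}\alpha_e,\qquad\text{and hence}\qquad\sum_{e\in E}\frac1{\lambda_e}\le s .$$

Next consider a receiver, and let $E$ be the set of her exchanges other than her last one. Suppose that $E\ne\varnothing$. After these exchanges her utility is still below $\tau$, and each original good that she retains is worth at least $\tau/s-\min_{e\in E}\beta_e$. Therefore
$$\sum_{e\in E}\alpha_e\le(s-|E|)\min_{e\in E}\beta_e,\qquad\text{and hence}\qquad\sum_{e\in E}\frac1{1-\lambda_e}\le s .$$

Discard the last exchange of each receiver, and let $t$ be the number of remaining exchanges. With sums taken over these exchanges, the Cauchy–Schwarz inequality gives
$$t^2\le sn_1\sum_e\lambda_e\qquad\text{and}\qquad t^2\le sn_2\sum_e(1-\lambda_e).$$
Dividing by $sn_1$ and $sn_2$ respectively and adding, we obtain
$$t\le\frac{sn_1n_2}{n_1+n_2}\le\frac sn\Big\lfloor\frac{n^2}4\Big\rfloor .$$
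The algorithm makes $t+n_2\le t+n-1$ exchanges. ∎

## 5 Conclusion and Future Work

For additive utilities and equal-size bundles, about half an exchange per good suffices to reach EF1 once the bundle size exceeds a polylogarithmic function of $n$. We determined the second-order term up to logarithmic factors when $s$ lies between a large constant and $n/2$, and when $n$ is large and $n/4\le r\le3n/4$.

Several questions remain. We have not optimized the constants or the exponent of the logarithm, and it is open whether $s/\log n\to\infty$ already gives the coefficient $1/2$. When $s>n$ and $r$ is close to $0$, or whenever $r$ is close to $n$, the known bounds on the second-order term can still be far apart. Is its order always $n\sqrt{\min\{r,n-r\}}$, up to logarithmic factors and an additive $O(n)$? Finally, the proof of Theorem 4.1 is existential, and a polynomial-time algorithm attaining its bound would be of interest.
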